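# How Reliably Can a Drop-the-Losers Design Select Without Inflating the Estimation Risk?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a two-stage drop-the-losers design with two Gaussian treatments, the maximum likelihood estimator (MLE) of the selected mean is minimax, and its mean squared error is the same as if no selection had taken place. With $k\ge3$ treatments this fails for the rule that keeps the largest sample mean. We ask how reliably any other rule, randomized or not, can find the best treatment while retaining these properties. Reliability is the worst-case probability of correct selection when the best treatment leads by an arbitrarily large margin. Among rules under which the MLE is minimax, the largest reliability is shown to be exactly $2/k$. The same threshold governs the validity of the unadjusted confidence interval. For non-normal data, the threshold for leaving the mean squared error uninflated is $1/k$, $2/k$ or $1$, according as the errors are positively skewed, symmetric or negatively skewed. If arbitrary estimators are allowed in the Gaussian model, the threshold is $2/3$ for $k=3$ and has exact order $1/\log k$ for large $k$. An explicit selection rule and shrinkage estimator attain this order.

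*AMS 2010 Subject Classifications:* 62F07 · 62F10 · 62C20

## 1 Introduction

A trial that compares several treatments usually has to identify the most effective one and also report its effect. In a drop-the-losers design, all $k$ treatments are tried in a first stage, and one is carried into a second. Reusing the first-stage data for estimation is attractive, but those data have already influenced the choice. Cohen and Sackrowitz (1989) and Bowden and Glimm (2008) showed how to remove the resulting bias.

Under mean squared error, two treatments behave exceptionally well. Masihuddin and Misra (2022) proved that for $k=2$ the MLE, which pools the $n_1+n_2$ observations on the selected treatment, has constant risk $\sigma^2/(n_1+n_2)$ and is minimax. Masihuddin and Misra (2023) extended the minimaxity to unknown variance. Similarly, Benjamini et al. (2019) showed that a confidence interval following selection of the larger of two symmetric estimators needs no adjustment. For $k\geq3$ the MLE is not minimax, as shown by Sackrowitz and Samuel-Cahn (1986) for one stage and by Lu et al. (2013) for two.

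These negative results concern the natural rule, which keeps the largest sample mean. The investigator is free to use another rule. Cohen and Sackrowitz (1988) and Gupta and Miescke (1990) treated selection and estimation together through a combined loss. Randomized selection is also used to make adjusted inference more precise (Tian and Taylor, 2018; Zrnic and Jordan, 2023; Bakshi et al., 2026). It does not seem to have been asked how well a rule can select if it may cost *nothing* in estimation.

In this article we answer that question over all randomized rules, without assuming symmetry or monotonicity. Let $c_M(k)$ be the supremum of the reliability over rules under which the MLE is minimax. Let $c_*(k)$ be its supremum over rules whose minimax risk is $\sigma^2/(n_1+n_2)$. We prove that, for $k\ge3$,
$$
c_M(k)=\frac2k,\qquad 
\max\Big\{\frac2k,\frac1{200\log k}\Big\}\le c_*(k)\le\min\Big\{\frac23,\frac{4e}{\log k}\Big\}. \tag{1.1}
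$$
The natural rule has reliability one. Thus the squared error result of Lu et al. (2013) extends to every rule with reliability above $2/k$, and this constant cannot be lowered.

Section 2 sets up the problem and gives two lemmas. Section 3 treats the MLE, confidence intervals and non-normal data. Section 4 treats arbitrary estimators. Section 5 works out an example, and Section 6 concludes. One longer calculation is placed in the Appendix.

## 2 Preliminaries

Responses to treatment $i$ are $N(\mu_i,\sigma^2)$, where $\mu=(\mu_1,\dots,\mu_k)\in\mathbb R^k$ is unknown and $\sigma^2$ is known. The first stage gives independent sample means $X_i\sim N(\mu_i,\sigma^2/n_1)$.

A *selection rule* is a measurable map $p=(p_1,\dots,p_k)$ from $\mathbb R^k$ to the probability simplex. Given $X=x$, the selected index $S$ equals $i$ with probability $p_i(x)$. The second stage gives a sample mean $Y$ of $n_2\ge 1$ observations, whose conditional distribution given the first stage is $N(\mu_S,\sigma^2/n_2)$.

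Our notation is as follows.

- $\phi$ and $\Phi$ are the standard normal density and distribution function.
- $\partial_i$ is the derivative in the $i$th coordinate.
- $n=n_1+n_2$, and $v=\sigma^2/n$ is the risk of the pooled mean of a treatment chosen in advance.
- $\delta_M=(n_1X_S+n_2Y)/n$ is the MLE of $\mu_S$.
- $R(\mu,\delta)=\mathbb E_\mu(\delta-\mu_S)^2$, and $V(p)=\inf_\delta\sup_\mu R(\mu,\delta)$ is the minimax risk.
- $P_i(\mu)=\mathbb P_\mu(S=i)$. This function is smooth with bounded derivatives.

Estimators are functions of $(X,S,Y)$. By Jensen's inequality, allowing them to use auxiliary randomization does not change $V(p)$.

Following the indifference-zone formulation of Bechhofer (1954), put
$$
P^*(\Delta)=\min_i\,\inf\Big\{P_i(\mu):\ \mu_i\ge\max_{j\ne i}\mu_j+\Delta\Big\},\qquad \Delta>0 .
$$
This is nondecreasing in $\Delta$. The *reliability* of $p$ is $c(p)=\lim_{\Delta\to\infty}P^*(\Delta)$. An upper bound on $c(p)$ therefore applies at every margin $\Delta$. The quantities in (1.1) are
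$$
c_M(k)=\sup\{c(p):\delta_M\text{ is minimax}\},\qquad c_*(k)=\sup\{c(p):V(p)=v\}.
$$

**Lemma 2.1.** *For every selection rule,*

(i) $\mathbb E_\mu[(\delta_M-\mu_i)I(S=i)]=v\,\partial_iP_i(\mu)$;

(ii) $R(\mu,\delta_M)=v+v^2\sum_i\partial_i^2P_i(\mu)$.

*Proof.* On $\{S=i\}$, the derivative in $\mu_i$ of the log-likelihood of $(X,S,Y)$ is
$$
\frac{n_1(X_i-\mu_i)+n_2(Y-\mu_i)}{\sigma^2}=\frac{\delta_M-\mu_i}{v}. \tag{2.1}
$$
Differentiating $P_i$ under the integral sign gives (i). Differentiating again gives $v^2\partial_i^2P_i=\mathbb E_\mu[\{(\delta_M-\mu_i)^2-v\}I(S=i)]$. Summing over $i$ gives (ii). ∎

The next lemma adapts the van Trees inequality (see Gill and Levit, 1995) to a selected coordinate.

**Lemma 2.2.** *Let $\Pi$ be a bounded, positive, locally Lipschitz prior density whose scores $\eta_i=\partial_i\log\Pi$ are square integrable under $\Pi$. Put*
$$
J(\Pi)=-\sum_i\int\eta_i\,\partial_i(\Pi P_i)\,d\mu .
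$$
*Then $V(p)\{1/v-J(\Pi)\}\ge1$. Consequently:*

(i) *$V(p)\ge v$ for every rule;*

(ii) *if $V(p)=v$, then $J(\Pi)\le0$ for every such prior.*

*Proof.* Let $\mu\sim\Pi$ and $W=(\delta_M-\mu_S)/v+\eta_S(\mu)$. Lemma 2.1, followed by an integration by parts in the term $\Pi\,\partial_i^2P_i$, gives
$$
\mathbb EW^2=\frac1v+\sum_i\int\Pi\,(\partial_i^2P_i+2\eta_i\partial_iP_i+\eta_i^2P_i)\,d\mu=\frac1v-J(\Pi).
$$
By (2.1), on $\{S=i\}$ the variable $W$ is the derivative in $\mu_i$ of the log joint density of the parameter and the data. Let $\delta$ have bounded risk. Integrating by parts in $\mu_i$, with the data fixed, gives $\mathbb E[(\delta-\mu_i)W\,I(S=i)]=\mathbb P(S=i)$. Hence $\mathbb E[(\delta-\mu_S)W]=1$, and the Cauchy–Schwarz inequality proves the main assertion. Part (ii) is immediate.

If $\log\Pi$ is smooth with bounded second derivatives, another integration by parts gives
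$$
J(\Pi)=\int\Pi\sum_iP_i\,\partial_i^2\log\Pi\,d\mu. \tag{2.2}
$$
For the prior $N(0,B^2I)$ this equals $-B^{-2}$. Letting $B\to\infty$ proves (i). ∎

## 3 Selection rules under which the MLE is minimax

We first show that minimaxity of the MLE is the same as absence of risk inflation.

**Lemma 3.1.** *The MLE is minimax if and only if $R(\mu,\delta_M)\le v$ for all $\mu$.*

*Proof.* Sufficiency follows from Lemma 2.2(i). Conversely, suppose that $\bar R=\sup_\mu R(\mu,\delta_M)$, which is finite, exceeds $v$. Since $\mathbb E_\mu[(\delta_M-\mu_S)(Y-\mu_S)]=v$, the estimator $(1-\epsilon)\delta_M+\epsilon Y$ has maximum risk
$$
(1-\epsilon)^2\bar R+2\epsilon(1-\epsilon)v+\epsilon^2\sigma^2/n_2 .
$$
This is less than $\bar R$ for small $\epsilon>0$. ∎

Define the *random duel* as the rule that draws a pair of treatments uniformly at random and keeps the one with the larger sample mean. Ties are broken by a fair coin.

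**Theorem 3.1.** *Let $k\ge2$. For every selection rule and every $\Delta$ such that $P:=P^*(\Delta)>2/k$,*
$$
\sup_\mu R(\mu,\delta_M)\ \ge\ v+\frac{v^2\,(P-2/k)^2}{2P\Delta^2}. \tag{3.1}
$$
*Under the random duel, $R(\mu,\delta_M)\equiv v$ and $c(p)=2/k$. Hence $c_M(k)=2/k$.*

*Proof.* Fix $\omega>0$ and put $L=\pi/\omega$. Let the $\mu_i$ be independent with density $g(t)=(\omega/2)\sin\omega t$ on $[0,L]$. For a smooth function $f$, two integrations by parts give
$$
\int_0^Lgf''=\frac{\omega^2}2\{f(0)+f(L)\}-\omega^2\int_0^Lgf .
$$
Apply this to $P_i$ in its $i$th argument. Since $\sum_iP_i=1$, Lemma 2.1(ii) yields
$$
\mathbb E\,R(\mu,\delta_M)-v=v^2\omega^2\Big[\frac12\sum_i\big\{\mathbb E(P_i\mid\mu_i=0)+\mathbb E(P_i\mid\mu_i=L)\big\}-1\Big]. \tag{3.2}
$$

Because $g(t)\le\omega^2(L-t)/2$, each $\mu_j$ exceeds $L-\Delta$ with probability at most $\omega^2\Delta^2/4$. With $s=k\omega^2\Delta^2/4$, it follows that $\mathbb E(P_i\mid\mu_i=L)\ge P(1-s)$. Discarding the terms with $\mu_i=0$, we see that (3.2) is at least
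$$
\frac{2v^2s}{\Delta^2}\Big\{P(1-s)-\frac2k\Big\}.
$$
Choosing $\omega$ so that $s=(P-2/k)/(2P)$ gives (3.1).

For the random duel, with $\tau=\sigma\sqrt{2/n_1}$,
$$
P_i(\mu)=\binom k2^{-1}\sum_{j\ne i}\Phi\Big(\frac{\mu_i-\mu_j}\tau\Big).
$$
As $\Phi''$ is odd, $\sum_i\partial_i^2P_i=0$. Also $P^*(\Delta)=(2/k)\Phi(\Delta/\tau)$. Lemma 3.1 completes the proof. ∎

**Remark 3.1.** The prior resembles the squared-cosine prior of Bickel (1981). Here we need the first power. Its corner at $L$ produces a boundary term on configurations in which treatment $i$ is the best.

**Remark 3.2.** Suppose that $m$ treatments are carried forward, and let $P_i$ be the inclusion probabilities. Then (3.2) holds for the total squared error, with $mv$ in place of $v$ on the left and $m$ in place of the final $1$. If the total risk never exceeds $mv$, the best treatment is therefore retained with worst-case probability at most $2m/k$. For $m\le k/2$, a set of $m$ disjoint random duels attains this bound as $\Delta\to\infty$.

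### 3.1 Some additional results: other losses and non-normal data

In this subsection only, let $X_i=\mu_i+\varepsilon_i$ and $Y=\mu_S+\varepsilon'$. The $\varepsilon_i$ are independent copies of a variable $\varepsilon$, and $\varepsilon'$ is independent of the first stage. The error distributions are fixed but need not be normal. Selection rules remain functions of $X$, and $\delta_M$ remains the pooled mean.

For a loss $\ell(\delta_M-\mu_S)\ge0$, define
$$
R_0=\mathbb E\,\ell\Big(\frac{n_1\varepsilon+n_2\varepsilon'}n\Big),\qquad
\psi(e)=\mathbb E\,\ell\Big(\frac{n_1e+n_2\varepsilon'}n\Big)-R_0,\qquad m_r=\mathbb E[\psi(\varepsilon)\varepsilon^r].
$$
Assume that $R_0<\infty$ and that $\mathbb E[(1+|\psi(\varepsilon)|)e^{t|\varepsilon|}]<\infty$ for some $t>0$. Then $m_0=0$, and the risk added by selection is
$$
\mathbb E_\mu\ell(\delta_M-\mu_S)-R_0=\sum_i\mathbb E_\mu[\psi(\varepsilon_i)p_i(X)]. \tag{3.3}
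$$

**Theorem 3.2.** *Among rules for which (3.3) is nonpositive for all $\mu$, the largest reliability is*

(a) *$1/k$, if $m_1>0$;*

(b) *$2/k$, if $\varepsilon$ is symmetric about zero, $\psi$ is even and $m_2>0$;*

(c) *$1$, if $m_1<0$.*

*Proof. Upper bounds.* In case (a), put $r=1$ and $g_0(t)=e^tI(t<0)$. In case (b), put $r=2$ and $g_0(t)=\frac12|\sin t|\,I(-\pi<t<0)$. In both cases $m_j=0$ for $j<r$, and $m_r>0$.

Let $h$ be a smooth density supported in $[-\zeta,\zeta]$. Let $g=g_0*h$, with distribution function $G$. Then $-g'=h-g$ in case (a), and $g''=\frac12\{h+h(\cdot+\pi)\}-g$ in case (b). Thus
$$
(-1)^rg^{(r)}\ge h/r-g. \tag{3.4}
$$

Let $\mu=L\theta$, where the $\theta_i$ are independent with density $g$. Let $\bar p_i(s)\in[0,1]$ be the expectation of $p_i(X)$ when $X_i$ is replaced by $Ls$. The prior average of (3.3) is
$$
\sum_i\int\bar p_i(s)\,\mathbb E[\psi(\varepsilon)g(s-\varepsilon/L)]\,ds
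=\frac{m_r}{r!\,L^r}\sum_i\int\bar p_i\,(-1)^rg^{(r)}+O(L^{-r-1}).
$$
Here we used Taylor's formula in $L^1(\mathbb R)$, which applies because all derivatives of $g$ are integrable. The average is nonpositive, so (3.4) gives
$$
\frac1r\sum_i\int\bar p_ih\le\sum_i\int\bar p_ig+O(1/L).
$$

Up to $O(1/L)$, the integral $\int\bar p_ig$ equals $\mathbb P(S=i)$, so the right side tends to one. Likewise, up to $O(1/L)$, the integral $\int\bar p_ih$ is the probability of $\{S=i\}$ when $\theta_i$ is drawn from $h$ instead of $g$. That probability is at least $P^*(\Delta)G(-\zeta-\Delta/L)^{k-1}$. Letting $L\to\infty$ and then $\zeta\to0$ gives $P^*(\Delta)\le r/k$.

*Attainment.* In case (a), select uniformly at random.

In case (b), use the random duel. The pair $\{i,j\}$ contributes $\mathbb E[\psi(\varepsilon_i)\chi+\psi(\varepsilon_j)(1-\chi)]$ to (3.3), where $\chi$ is a function of $\varepsilon_i-\varepsilon_j$. The map $(\varepsilon_i,\varepsilon_j)\mapsto(-\varepsilon_j,-\varepsilon_i)$ preserves both the joint law and $\chi$. Hence $\mathbb E[\psi(\varepsilon_i)\chi]=\mathbb E[\psi(\varepsilon_j)\chi]$, and the contribution is zero.

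In case (c), take $p_i(x)=e^{tx_i}/\sum_je^{tx_j}$, which has reliability one for every $t>0$. Given the other errors, $p_i(X)=F(t\varepsilon_i)$, where $F(u)=qe^u/(1-q+qe^u)$ for some $q\in(0,1)$. We have $F'(0)=q(1-q)$ and $|F''(u)|\le q(1-q)e^{|u|}$. The conditional value of the $i$th term of (3.3) is therefore at most
$$
q(1-q)\Big\{tm_1+\tfrac12t^2\,\mathbb E\big[|\psi(\varepsilon)|\varepsilon^2e^{t|\varepsilon|}\big]\Big\}.
$$
For small $t$ this is negative, whatever the value of $q$. ∎

**Corollary 3.2.1.**

(a) *For normal data, fix $z>0$. If the interval $\delta_M\pm z\sqrt v$ covers $\mu_S$ with probability at least $2\Phi(z)-1$ for all $\mu$, then $c(p)\le2/k$. The random duel attains the bound with exact coverage.*

(b) *Suppose that the responses follow a continuous location family, whose errors have mean zero and a finite moment generating function near zero. Under squared error, the threshold in Theorem 3.2 is $1/k$ for positive skewness, $2/k$ under symmetry and $1$ for negative skewness.*

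*Proof.* For (a), take $\ell(u)=I(|u|>z\sqrt v)$. Then $\psi$ is even and strictly increasing in $|e|$, so $m_2=\operatorname{Cov}(\psi(\varepsilon),\varepsilon^2)>0$.

For (b), $\psi(e)=(n_1/n)^2(e^2-\mathbb E\varepsilon^2)$. Thus $m_1$ has the sign of the third moment, and $m_2$ is a positive multiple of $\operatorname{Var}(\varepsilon^2)$. ∎

## 4 Selection rules that leave the minimax risk unchanged

We return to normal data and squared error. A better estimator might keep the risk at or below $v$ under a rule for which the MLE does not. We first bound how much this can help.

**Theorem 4.1.** *Let $k\ge3$ and $V(p)=v$. Then* (a) *$c(p)\le2/3$, and* (b) *$c(p)\le4e/\log k$.*

*Proof.* Fix $\Delta$ and write $P=P^*(\Delta)$. In both parts we put $\mu=L\theta$, choose a prior for $\theta$, and apply Lemma 2.2(ii).

(a) Let $\bar\theta=(\theta_1+\theta_2+\theta_3)/3$, let $y_i=\theta_i-\bar\theta$ for $i\le3$, and let $s=y_1^2+y_2^2+y_3^2$. For $0<\alpha<1$ and $T,B>0$, give $\theta$ the density
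$$
\Pi_0(\theta)\propto(1+s)^{-\alpha}\exp\Big\{-\frac s{2T^2}-\frac{\bar\theta^2+\sum_{j>3}(\theta_j+B^2)^2}{2B^2}\Big\}.
$$
Put $\gamma_i=3y_i^2/s-1$ for $i\le3$, and $\gamma_i=0$ for $i>3$. Since $\partial_is=2y_i$ and $\partial_i^2s=4/3$ for $i\le3$, we have, for every $i\le k$,
$$
\partial_i^2\log\Pi_0\ge\frac{4\alpha}3\,\frac{s\gamma_i-1}{(1+s)^2}-\frac1{T^2}-\frac1{B^2}. \tag{4.1}
$$

Let $\gamma_+$ and $\gamma_0$ be the values of $\gamma_i$ at the largest and at the median of $y_1,y_2,y_3$. The median has the smallest absolute value, and $\gamma_1+\gamma_2+\gamma_3=0$. Hence $\gamma_0\le\gamma_i$ for all $i\le k$.

Consider the event that the largest of $\theta_1,\theta_2,\theta_3$ exceeds all the other $k-1$ coordinates by at least $\Delta/L$. On this event,
$$
\sum_iP_i(L\theta)\gamma_i\ge P\gamma_++(1-P)\gamma_0 .
$$
Its probability tends to one as $L\to\infty$ and then $B\to\infty$. The $\gamma_i$ are bounded, and the law of $(y_1,y_2,y_3)$ depends on neither $L$ nor $B$. So (2.2), (4.1) and $J\le0$ give
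$$
\frac{4\alpha}3\,\mathbb E\,\frac{s\{P\gamma_++(1-P)\gamma_0\}-1}{(1+s)^2}\le\frac1{T^2}. \tag{4.2}
$$

In decreasing order, the three $y$'s are $\sqrt{2s/3}\cos(u-2\pi j/3)$, $j=0,1,2$, where $u$ is uniform on $[0,\pi/3]$ and independent of $s$. Thus $\gamma_+=\cos2u$ and $\gamma_0=\cos(2u-4\pi/3)$. Their means are $\kappa$ and $-2\kappa$, where $\kappa=3\sqrt3/(4\pi)$. The density of $s$ is proportional to $(1+s)^{-\alpha}e^{-s/(2T^2)}$. Therefore (4.2) implies
$$
\frac{4\alpha}3\int_0^\infty\frac{\kappa(3P-2)s-1}{(1+s)^{2+\alpha}}\,e^{-s/(2T^2)}ds\le\frac1{T^2}\int_0^\infty s^{-\alpha}e^{-s/(2T^2)}ds=O(T^{-2\alpha}).
$$
As $T\to\infty$, the integral on the left tends to $\{\kappa(3P-2)-\alpha\}/\{\alpha(1+\alpha)\}$. Hence $\kappa(3P-2)\le\alpha$. Letting $\alpha\to0$ gives $P\le2/3$.

(b) We may assume that $\log k>4e$. Let $\xi>0$ solve $2(k-1)\phi(\xi)=\xi\Phi(\xi)$. The left side decreases in $\xi$ and the right side increases. At $\sqrt{\log k}$ the left side is $2(k-1)/\sqrt{2\pi k}$, which exceeds $\sqrt{\log k}$. Thus $\xi^2\ge\log k$.

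Let the $\theta_i$ be independent, with distribution function $G$ and density
$$
g(t)\propto\begin{cases}\phi(t),&t\le\xi,\\ \phi(\xi)e^{-\xi(t-\xi)/2},&t>\xi.\end{cases}
$$
The choice of $\xi$ gives $G(\xi)=1-1/k$ and $g(\xi)=\xi/(2k)$. The function $(\log g)'$ has slope $-1$ below $\xi$, jumps upward by $\xi/2$ at $\xi$, and is constant afterwards. Integrating by parts in the definition of $J$ gives
$$
\begin{aligned}
L^2J&=\sum_i\Big\{\frac\xi2\,g(\xi)\,\mathbb E[P_i(L\theta)\mid\theta_i=\xi]-\mathbb E[P_i(L\theta)I(\theta_i<\xi)]\Big\}\\
&\ge\frac{\xi^2}4\,P\,G(\xi-\Delta/L)^{k-1}-1 .
\end{aligned}
$$
Let $L\to\infty$. Since $J\le0$ and $(1-1/k)^{k-1}\ge1/e$, we obtain $P\le4e/\xi^2\le 4e/\log k$. ∎

**Corollary 4.1.1.** *We have $c_*(3)=c_M(3)=2/3$. For every $k\ge3$, any rule of reliability one has minimax risk strictly greater than $v$.*

### 4.1 A rule and an estimator attaining the order $1/\log k$

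Let $k\ge30$ and $K=k^2$. For $x\in\mathbb R^k$ and $z>0$, let $t=t(z,x)$ be the solution of $\sum_i(x_i-t)_+=z$. Put
$$
q_i(z,x)=\frac{(x_i-t)_+}z,\qquad N(z,x)=\#\{i:x_i>t\}.
$$
The probability vector $q$ is the projection of $x/z$ on the simplex, called sparsemax by Martins and Astudillo (2016). We randomize $z$ over a long logarithmic range that depends on the data.

With $x_{(1)}\ge\dots\ge x_{(k)}$, define
$$
D(x)=\sum_{j=1}^{30}(x_{(j)}-x_{(30)}),\qquad d_i=\partial_iD .
$$
Almost surely $D(X)>0$. We have $d_i=1$ for ranks $1,\dots,29$, $d_i=-29$ for rank $30$, and $d_i=0$ otherwise. Let
$$
\beta(w)=\Big(1-\frac1w\Big)\Big(1-\frac wK\Big)I(1<w<K),\qquad A=\int_1^K\frac{\beta(w)^2}w\,dw\le2\log k .
$$

**The rule.** Given $X=x$, draw $Z$ from the density $a(z,x)=\beta(z/D)^2/(Az)$. Then select treatment $i$ with probability $q_i(Z,x)$. Thus $p_i=\int aq_i\,dz$.

**The estimator.** Writing $w=z/D$, put
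$$
u_i(z,x)=-\frac{N-1}z+\frac{w\beta'(w)}{\beta(w)}\,\frac{d_i}D,\qquad \delta^*=\delta_M+v\,u_S(Z,X).
$$
Replacing $u_S$ by its conditional expectation given $(X,S)$ gives a nonrandomized estimator whose risk is no larger.

The risk of $\delta^*$ can be computed exactly by the method of Stein (1981).

**Lemma 4.1.** *We have $0<\mathbb E_\mu D^{-2}<\infty$ and $R(\mu,\delta^*)=v+v^2\,\mathbb E_\mu Q(X)$, where*
$$
AD^2Q=\int_1^K\Big\{(3N-1)\frac{\beta^2}{w^3}-(N^2-N+2)\frac{\beta\beta'}{w^2}+\rho\,w\beta'^2\Big\}dw. \tag{4.3}
$$
*Here $N$ and $\rho=\sum_iq_id_i^2$ are evaluated at $z=wD$.*

*Proof.* See the Appendix. ∎

In (4.3), the only term quadratic in $N$ is negative wherever $\beta$ increases. This term will outweigh the others.

**Theorem 4.2.** *For $k\ge30$, the above rule selects the largest sample mean with conditional probability at least $1/(200\log k)$, for almost every $x$. Moreover,*
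$$
R(\mu,\delta^*)\le v-\frac{3v^2}A\,\mathbb E_\mu D^{-2}<v\qquad\text{for all }\mu .
$$
*Consequently $V(p)=v$, the estimator $\delta^*$ is minimax, and $c(p)\ge1/(200\log k)$.*

*Proof.* For $z>D$ we have $t<x_{(30)}$, so $30\le N\le k$. The treatment of rank 30 has $q_i\le1/30$, and hence $\rho\le1+(29^2-1)/30=29$.

On $(1,K)$ we have $0\le\beta\le1$ and $\beta'=w^{-2}-K^{-1}$. Also $N^2-N+2\le K$. Therefore
$$
-(N^2-N+2)\frac{\beta\beta'}{w^2}\le-(N^2-N+2)\frac\beta{w^4}+\frac\beta{w^2},
$$
$$
(3N-1)\frac{\beta^2}{w^3}\le\frac{3N\beta}{w^3}\le\frac{N^2\beta}{2w^4}+\frac{9\beta}{2w^2}.
$$
Further, $N^2/2-N+2\ge422$, and
$$
\int_1^Kw\beta'^2\,dw\le\int_1^K\Big(\frac1{w^3}+\frac w{K^2}\Big)dw\le1,\qquad \int_1^K\frac\beta{w^2}\,dw\le\frac12,
$$
$$
\int_1^K\frac\beta{w^4}\,dw\ge\int_1^\infty\Big(1-\frac1w\Big)\Big(1-\frac wK\Big)\frac{dw}{w^4}=\frac1{12}-\frac1{6K}>0.083 .
$$
Substitution in (4.3) gives
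$$
AD^2Q\le-422(0.083)+\tfrac{11}4+29<-3 .
$$
This proves the risk bound. Minimaxity follows from Lemma 2.2(i).

For $z=wD>D$, the largest coordinate has $q_i\ge(x_{(1)}-x_{(30)})/z\ge1/(29w)$. Since $(1-w/K)^2\ge1-2w/K$ and $K\ge900$, its selection probability is at least
$$
\frac1{29A}\int_1^K\frac{\beta^2}{w^2}\,dw\ge\frac1{58\log k}\Big\{\frac{(1-1/K)^3}3-\frac{2\log K}K\Big\}\ge\frac{0.31}{58\log k}>\frac1{200\log k}.
$$
Finally, a treatment that leads by at least $\Delta$ has the largest sample mean with probability tending uniformly to one as $\Delta\to\infty$. This gives the bound on $c(p)$. ∎

For $k<30$, the random duel already has reliability above $1/(200\log k)$. Theorems 3.1, 4.1 and 4.2 therefore prove (1.1).

## 5 An example

Take three treatments. Select the largest sample mean with probability $P$, and the median otherwise. This rule has reliability $P$.

The largest and the median of three independent standard normal variables have second moments $1+\sqrt3/(2\pi)$ and $1-\sqrt3/\pi$. At equal means, therefore,
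$$
\frac{R(\mu,\delta_M)}v=1+\frac{n_1}n\,\frac{\sqrt3}{2\pi}\,(3P-2).
$$
Consider $n_1=40$ and $n_2=26$, the sample sizes in the data example of Masihuddin and Misra (2022). The natural rule, $P=1$, then inflates the risk at equal means by about $16.7\%$. The inflation vanishes at $P=2/3$, which is the random duel. Corollary 4.1.1 shows that no other rule, combined with any estimator, can be more reliable while keeping the maximum risk at $v$.

## 6 Concluding remarks

The absence of a selection penalty with two treatments is the case $k=2$ of the threshold $2/k$. For the MLE and for the unadjusted interval, no rule that avoids a penalty is more reliable than comparing two treatments chosen at random. With many treatments, shrinkage raises the threshold to order $1/\log k$, which still tends to zero. A trial that must find the best of three or more Gaussian treatments with high probability therefore has to accept a larger worst-case estimation error.

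We have not optimized the constants in Section 4. The rule of Theorem 4.2 serves to establish the order, and its stated guarantee exceeds $2/k$ only when $k$ is in the thousands. The exact value of $c_*(k)$ for $k\ge4$ remains open, as does the existence of a limit of $c_*(k)\log k$.

## Appendix

**Proof of Lemma 4.1.** The rule is scale invariant, and $u_i$ is homogeneous of degree $-1$ in $(z,x)$. We may therefore take $\sigma^2/n_1=1$, so that $v=n_1/n$. The second-stage error is centred and independent of $(X,Z,S)$. Hence
$$
R(\mu,\delta^*)=v+v^2\{\mathbb E_\mu(X_S+u_S-\mu_S)^2-1\}. \tag{A.1}
$$

Define
$$
z_j=\sum_{l\le j}(x_{(l)}-x_{(j)})\quad(j\le k),\qquad z_{k+1}=\infty .
$$
Then $D=z_{30}$, and $N=j$ for $z_j<z\le z_{j+1}$. On the support of $a$, put $\lambda=2w\beta'/\beta$. We have
$$
\partial_ia=-\frac{a\lambda d_i}D,\qquad u_i=-\frac{N-1}z+\frac{\lambda d_i}{2D},\qquad \partial_iq_i=\frac{N-1}{Nz}\,I(q_i>0).
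$$
The terms containing $\partial_ia$ therefore cancel in
$$
F_i:=\partial_ip_i+2\int aq_iu_i\,dz=\int a\,\frac{N-1}z\Big(\frac1N-2q_i\Big)I(q_i>0)\,dz. \tag{A.2}
$$

Two applications of Stein's identity, justified at the end of the proof, give
$$
\begin{aligned}
\mathbb E_\mu(X_S+u_S-\mu_S)^2-1&=\sum_i\mathbb E_\mu\Big[(X_i-\mu_i)F_i+\int aq_iu_i^2\,dz\Big]\\
&=\mathbb E_\mu\Big[\sum_i\partial_iF_i+\int a\sum_iq_iu_i^2\,dz\Big].
\end{aligned} \tag{A.3}
$$
Let $Q$ be the expression in the last bracket. In view of (A.1), we must show that it satisfies (4.3).

*The divergence.* By symmetry, assume $x_1>\dots>x_k$. For $i\le j$, put
$$
q_{ij}=\frac1z\Big(x_i-\frac{x_1+\dots+x_j-z}j\Big),\qquad f_{ij}=\frac{j-1}z\Big(\frac1j-2q_{ij}\Big).
$$
Then
$$
F_i=\sum_{j\ge i}\int_{z_j}^{z_{j+1}}af_{ij}\,dz. \tag{A.4}
$$
Each $z_l$, $l\le k$, is a linear form in $x_1,\dots,x_l$ whose coefficients sum to zero. Hence $\sum_{i\le j}q_{ij}\partial_iz_l=z_l/z$ for $l\le j$. It follows that, for $l\le j$,
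$$
\sum_{i\le j}f_{ij}=-\frac{j-1}z,\qquad \sum_{i\le j}f_{ij}\,\partial_iz_l=-\frac{2(j-1)z_l}{z^2},\qquad \sum_{i\le j}\partial_if_{ij}=-\frac{2(j-1)^2}{z^2}. \tag{A.5}
$$

Differentiate (A.4) and sum over $i$. Since $\partial_iz_j=1$ for $i<j$, the moving endpoint $z_j$, $2\le j\le k$, contributes
$$
a(z_j,x)\Big\{\sum_{i<j}f_{i,j-1}-\sum_{i\le j}f_{ij}\,\partial_iz_j\Big\}_{z=z_j}=\frac{j\,a(z_j,x)}{z_j}.
$$
For the terms containing $\partial_ia$, use (A.5) with $l=30$. This is allowed because $N\ge30$ wherever $a>0$. We obtain
$$
\sum_i\partial_iF_i=\sum_{j=2}^k\frac{j\,a(z_j,x)}{z_j}+\int a\,\frac{2\lambda(N-1)-2(N-1)^2}{z^2}\,dz. \tag{A.6}
$$

As a function of $z$, the quantity $N(N+1)/2$ jumps by $j$ at $z_j$. The function $a/z$ is continuously differentiable and compactly supported in $(0,\infty)$, with derivative $a(\lambda-2)/z^2$. Integration by parts gives
$$
\sum_{j=2}^k\frac{j\,a(z_j,x)}{z_j}=\int a\,\frac{N(N+1)(2-\lambda)}{2z^2}\,dz. \tag{A.7}
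$$

*The quadratic term.* Since $\sum_iq_id_i=D/z$,
$$
\sum_iq_iu_i^2=\frac{(N-1)^2-\lambda(N-1)}{z^2}+\frac{\lambda^2\rho}{4D^2}. \tag{A.8}
$$
Combining (A.6)–(A.8) yields
$$
Q=\int a\Big\{\frac{3N-1}{z^2}-\frac{\lambda(N^2-N+2)}{2z^2}+\frac{\lambda^2\rho}{4D^2}\Big\}dz .
$$
The substitution $z=wD$, under which $a\,dz=\beta^2\,dw/(Aw)$, gives (4.3).

*Justification of (A.3).* We have $D\ge x_{(1)}-x_{(4)}$. So $D^{-2}$ is at most the sum, over all sets of four coordinates, of the inverse squared range. Each such range is comparable to the norm of a nondegenerate three-dimensional normal vector. Hence $\mathbb E_\mu D^{-2}<\infty$.

On $\{D>0\}$, both $a$ and $q_i$ are locally Lipschitz in $x$. Thus $p_i$ is locally Lipschitz and may be differentiated under the integral sign. For each $x$ in this set, the integrand in (A.2) is continuous at $x$ for all but finitely many $z$. By dominated convergence, $F_i$ is continuous on $\{D>0\}$, including at ties. By (A.4), it is continuously differentiable away from ties.

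The functions $\beta$ and $\beta'$ are bounded on $(1,K)$, and $D\le z\le KD$ on the support of $a$. The formulas above therefore give, with a constant $C$ depending only on $k$,
$$
|\partial_ip_i|+|F_i|\le C/D,\qquad |\partial_iF_i|+\int aq_iu_i^2\,dz\le C/D^2 .
$$

Finally, fix distinct values for all coordinates except $x_i$. Along the resulting line there are only finitely many ties, and $D$ is at least the gap between the two largest fixed coordinates. Hence $p_i$ and $F_i$ are bounded and Lipschitz on almost every such line. One-dimensional Gaussian integration by parts and Fubini's theorem now give (A.3). ∎
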